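# OPTIMISTIC LEARNING FOR MIN-MAX OPTIMIZATION WITHOUT PRIMAL SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cai, Alghunaim and Sayed showed that a network of agents can reach an $\varepsilon$-stationary point of a smooth stochastic nonconvex Polyak–Łojasiewicz (PL) min-max problem in $\mathcal O(\varepsilon^{-4})$ iterations. We remove smoothness in the primal variable, without assuming weak convexity, and determine the resulting complexity. Let the primal gradient vary by at most $\omega$ over distances $\delta$, let $\kappa$ be the dual condition number, and let $\sigma_x^2,\sigma_y^2$ be the variances of the network-averaged gradients. For small $\delta$ and $\varepsilon$, we find a $(\delta,\varepsilon)$-Goldstein stationary point with $\widetilde{\mathcal O}\big((\omega^2+\sigma_x^2+\kappa^3\sigma_y^2)\delta^{-1}\varepsilon^{-3}\big)$ gradients per agent. The dual term stops growing once $\delta$ falls below a threshold proportional to $\varepsilon$. A lower bound for all randomized algorithms matches our bound up to constants below this threshold, and up to a squared logarithm above it. The earlier rate follows as a special case, with no bound on data heterogeneity.

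***Index Terms*—** Minimax optimization, nonconvex-PL, nonsmooth optimization, optimistic algorithm, lower bounds.

## 1. INTRODUCTION

Min-max models in adversarial and reinforcement learning are often built from networks with ReLU or max-pooling units. Their risks may be neither smooth nor weakly convex in the minimizing variable, whereas the convergence theory relies on one of these properties.

For a *single* agent and a jointly smooth nonconvex-PL risk, alternating descent-ascent uses $\mathcal O(\kappa^4\varepsilon^{-4})$ stochastic gradients, and its smoothed variant uses $\mathcal O(\kappa^2\varepsilon^{-4})$ [3]. The exponent of $\varepsilon$ is optimal [4]. Recent lower bounds give $\Omega(\kappa\varepsilon^{-2})$ for deterministic methods under PL [5] and $\Omega(\kappa\varepsilon^{-4})$ for stochastic methods under strong concavity [6–8]. Nonsmooth risks are treated in [9, 10], but only with a weakly convex composite structure. Beyond weak convexity, the standard target is Goldstein stationarity [11]. For minimization it costs $\mathcal O(\delta^{-1}\varepsilon^{-3})$ gradients [12, 13], and this approach extends to bilevel problems with accurately solved, strongly convex inner problems [14].

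For *multi-agent* nonconvex-PL problems, diffusion optimistic learning (DOL) [1, 2] attains $\mathcal O(\varepsilon^{-4})$ over left-stochastic networks. It assumes smooth local risks and bounded heterogeneity. The faster rate in [15] also needs smooth losses. The decentralized nonsmooth analysis in [16] covers minimization only.

We know of no complexity theory for stochastic nonconvex-PL problems that lack weak convexity. Our contributions are the following: i) we extend the guarantee of [1] to discontinuous primal gradients, at the rate $\widetilde{\mathcal O}(\delta^{-1}\varepsilon^{-3})$, whereas solving the dual problem afresh at each step of [13] would cost $\delta^{-1}\varepsilon^{-5}$; ii) we drop bounded heterogeneity and obtain linear speedup in both noise terms; iii) we show that the dependence on $\omega$, $\sigma_x$, $\sigma_y$ and $\kappa$ is optimal up to logarithms; and iv) in particular, we prove that $\Theta(\kappa^4\varepsilon^{-4})$ is the exact cost of dual noise at small radii, so the $\kappa^2$ of [3] does not survive the loss of primal smoothness. For jointly smooth risks, [3] retains the better dependence on $\kappa$.

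The algorithm combines the online-to-nonconvex conversion of [13], the optimistic learner of [18], and multilevel debiasing [19], which was applied to strongly convex inner problems in [20, 21]. We measure nonsmoothness as in [17]. The lower bounds use the chains, random rotations and Bernoulli oracles of [4, 22]. They also use the weighted PL chain, terminal gate and perspective scaling of [5] (see also [23]).

Section 2 describes the method, Section 3 gives the main results, Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. PROBLEM FORMULATION

As in [1], $K$ agents seek to solve

$$\min_{x\in\mathbb R^{M_1}}\max_{y\in\mathbb R^{M_2}}J(x,y)=\sum_{k=1}^Kp_kJ_k(x,y),\qquad J_k(x,y)=\mathbb E\,Q_k(x,y;\xi_k).\tag{1}$$

Let $P(x)=\max_yJ(x,y)$, and let $\partial P$ be its Clarke subdifferential. The Goldstein measure of stationarity is

$$\|\nabla P(x)\|_\delta\triangleq\min\Big\{\|g\|:\ g\in\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial P(x')\Big\}.\tag{2}$$

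The symbols $C$, $\lesssim$ and $\asymp$ involve only absolute constants.

### 2.1. Multilevel Optimistic Learning (MOL)

**Single agent scenario:** Let $\widehat\nabla_x(x,y)$ and $\widehat\nabla_y(x,y)$ denote stochastic partial gradients, with a fresh sample at every use. Each use counts as one *iteration*. Let $\nu$ be the PL constant, and fix integers $n\ge1$ and $\Lambda\ge0$.

The *ladder* at $(q,y)$ is a sequence $y^0=y,y^1,\dots,y^\Lambda$. With $n_j=2^jn$, the point $y^j$ is obtained from $y^{j-1}$ by $2n_j$ steps of

$$y\leftarrow y+\widehat\nabla_y(q,y)/(\nu n_j).$$

We climb the ladder only rarely. Draw level $j\in\{1,\dots,\Lambda\}$ with probability $1/(\Lambda n_j)$, and level $0$ otherwise. If $j\ge1$, compute $y^1,\dots,y^j$, and let $d_j$ be the mean of $n_j$ independent evaluations of $\widehat\nabla_x(q,y^j)-\widehat\nabla_x(q,y^{j-1})$. Set $d_0=0$ and

$$\operatorname{Est}(q,y)=\widehat\nabla_x(q,y)+\Lambda n_jd_j.\tag{3}$$

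Level $j$ costs at most $6n_j$ extra iterations, so (3) costs at most $7$ iterations in expectation.

Algorithm 1 passes these estimates to an optimistic learner that chooses the primal increments. In it, $\Pi$ projects onto the centered ball of radius $D$, $s_t$ is uniform on $[0,1]$, and $\zeta_t$ is uniform on the unit ball. The $N$ steps are divided into consecutive *blocks* of length $m$.

**Algorithm 1** Multilevel Optimistic Learning (**MOL**)

**Initialize:** $q_0=x_0+\rho\zeta_0$ and $g_0=\operatorname{Est}(q_0,y_0)$.

**For** $t=1,\dots,N$:

1. If $t$ starts a block, set $v=0$ and $\Theta=\varepsilon^2$.
2. Set $\eta_t=D/\sqrt\Theta$, $u_t=\Pi(v-\eta_tg_{t-1})$ and $x_t=x_{t-1}+u_t$.
3. Set $q_t=x_{t-1}+s_tu_t+\rho\zeta_t$.
4. Set $y_t=y_{t-1}+\widehat\nabla_y(q_t,y_{t-1})/(\nu n)$ and $g_t=\operatorname{Est}(q_t,y_t)$.
5. Update $v\leftarrow\Pi(v-\eta_tg_t)$ and $\Theta\leftarrow\Theta+\|g_t-g_{t-1}\|^2$.

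**Output:** Draw three independent uniform indices from $\{1,\dots,N\}$. Let $\hat t$ be the one whose block has the smallest mean of $g_t$ in norm. Return $\hat x=q_{\hat t}$ and the top $\hat y$ of a fresh ladder at $(q_{\hat t},y_{\hat t})$.

**Multi-agent scenario:** The agents run Algorithm 1 from a common initial point and random seed, using

$$\widehat\nabla_w(x,y)=\sum_kp_k\nabla_wQ_k(x,y;\xi_k),\qquad w\in\{x,y\}.\tag{4}$$

They compute (4) by finite-time consensus [24]. Under Assumption 4 below, the combination matrix $A$ has minimal polynomial $(t-1)\varphi(t)$ with $\varphi(1)\ne0$. The identities $(A^\top-I)\varphi(A^\top)=0$ and $p^\top A^\top=p^\top$ give $\varphi(A^\top)/\varphi(1)=\mathbb 1p^\top$. Thus agents who know $\varphi$ obtain (4) in at most $K-1$ neighbor exchanges. DOL uses one exchange per iteration. Our optimality claims concern gradient evaluations, not communication.

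## 3. CONVERGENCE RESULTS

### 3.1. Assumptions

**Assumption 1.** *The maximum defining $P$ is attained, and $\|\nabla_yJ(x,y)\|^2\ge2\nu\,(P(x)-J(x,y))$ for all $x,y$, where $\nu>0$.*

**Assumption 2.** *The risk $J$ is locally Lipschitz and differentiable in $y$. For some $L\ge\nu$,*

$$\|\nabla_yJ(x_1,y_1)-\nabla_yJ(x_2,y_2)\|\le L(\|x_1-x_2\|+\|y_1-y_2\|).\tag{5}$$

*Moreover, if $\|x_1-x_2\|\le\delta$ and $y$ maximizes $J(x_1,\cdot)$, then*

$$\|\nabla_xJ(x_1,y)-\nabla_xJ(x_2,y)\|\le\omega\tag{6}$$

*whenever both gradients exist. We write $\kappa=L/\nu$.*

**Remark 1.** The smoothness assumption of [1] implies (5) and (6) with $L=L_f$ and $\omega=L_f\delta$. Assumptions 1–2 also cover $J=f(x)+y^\top\Phi(x)-\frac12\|y\|^2$ for any Lipschitz $f$ and any bounded Lipschitz $\Phi$. Such a risk need not be weakly convex in $x$.

**Assumption 3.** *For some finite $\Delta$, we have $[P(x_0)-\inf P]+[P(x_0)-J(x_0,y_0)]\le\Delta$.*

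**Assumption 4.** *The matrix $A$ is left-stochastic and primitive, with Perron vector $p$.*

**Assumption 5.** *Samples are independent. The gradient $\nabla_wQ_k$ is unbiased for $\nabla_wJ_k$, with variance at most $\sigma_{w,k}^2$. For $w=x$, this is required only for $x$ outside a null set.*

The variance of (4) is therefore at most $\sigma_w^2\triangleq\sum_kp_k^2\sigma_{w,k}^2$. With uniform weights, it decreases as $1/K$.

### 3.2. Main Results

We measure the dual error by $H(x,y)\triangleq2\kappa L\,(P(x)-J(x,y))$, and put $V\triangleq\kappa^3\sigma_y^2$. Let $\mathcal D$ be the set of $x$ at which $J(\cdot,y)$ is differentiable for every $y$.

**Lemma 1.** *Under Assumptions 1, 2 and 5, $\mathcal D$ has full measure, and $P$ is locally Lipschitz and differentiable on $\mathcal D$. Moreover:*

*(a) $\|\nabla P(x)-\nabla_xJ(x,y)\|^2\le H(x,y)$ for $x\in\mathcal D$.*

*(b) $\sqrt{H(\cdot,y)}$ is $\kappa L$-Lipschitz.*

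*(c) $\|\nabla P(x)-\nabla P(x')\|\le\omega+\kappa L\|x-x'\|$ for $x,x'\in\mathcal D$ with $\|x-x'\|\le\delta$.*

*(d) If $n\ge\kappa$ and $y^+=y+\widehat\nabla_y(x,y)/(\nu n)$, then $\mathbb EH(x,y^+)\le(1-\frac1n)H(x,y)+V/n^2$.*

*Proof.* By (5), $J(\cdot,y)-J(\cdot,y')$ is $L\|y-y'\|$-Lipschitz. Hence differentiability at $x$ for all rational $y$ implies it for all $y$, and $\nabla_xJ(x,\cdot)$ is then $L$-Lipschitz. Rademacher's theorem shows that $\mathcal D$ has full measure.

We use the quadratic growth of smooth PL functions [25]: some maximizer $y^o$ of $J(x,\cdot)$ satisfies

$$\|y-y^o\|^2\le2(P(x)-J(x,y))/\nu.\tag{7}$$

For any maximizer $y^o$ at $x$, Assumption 1 and (5) give

$$0\le P(x')-J(x',y^o)\le\tfrac12\kappa L\|x'-x\|^2.\tag{8}$$

By (7) and Assumption 1, we may take $\|y^o\|\le\|\nabla_yJ(x,0)\|/\nu$, which is locally bounded. So (8) makes $P$ locally Lipschitz. It also shows that $\nabla P(x)=\nabla_xJ(x,y^o)$ on $\mathcal D$ for every maximizer, and (a) follows from (7).

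By (a), $\|\nabla_x\sqrt{H+\eta}\|\le\kappa L$ almost everywhere for each $\eta>0$. Letting $\eta\to0$ proves (b). For (c), compare both gradients with $\nabla_xJ(x',y^o)$, and use (6), (a) and (8).

Finally, for the step size $\mu=1/(\nu n)\le1/L$, smoothness in $y$ gives

$$\mathbb EJ(x,y^+)\ge J(x,y)+\tfrac\mu2\|\nabla_yJ(x,y)\|^2-\tfrac12L\mu^2\sigma_y^2 .$$

Assumption 1 now yields (d). □

Define

$$R=\frac{\kappa L\delta}{\varepsilon},\quad\bar\delta=\max\Big\{\delta,\frac{\varepsilon}{\kappa L}\Big\},\quad\Lambda=\lceil\log_2\max\{1,R\}\rceil,\quad\bar\Lambda=1+\Lambda .$$

We run **MOL** with

$$n=\Big\lceil\kappa+\frac4R\Big(1+\frac{\omega^2+\bar\Lambda^2\sigma_x^2}{\varepsilon^2}\Big)+\frac{\bar\Lambda^2V}{\max\{1,R\}\,\varepsilon^2}\Big\rceil,\tag{9}$$

$$D=\frac{\varepsilon}{\kappa Ln},\quad m=\Big\lfloor\frac{Rn}4\Big\rfloor,\quad N=m\Big\lceil\frac{\Delta}{mD\varepsilon}\Big\rceil,\quad\rho=\min\Big\{D,\frac\Delta{\omega+2\varepsilon}\Big\}.$$

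These choices ensure

$$m\ge\max\{1,Rn/8\},\qquad4mD\le\delta,\qquad\omega^2+\bar\Lambda^2\sigma_x^2\le m\varepsilon^2.\tag{10}$$

**Lemma 2.** *Let $B_t$ be the conditional mean, given $(q_t,y_t)$, of $H$ at the top of a ladder started there. Under Assumptions 1–5, $\|\mathbb E[g_t\mid q_t,y_t]-\nabla P(q_t)\|^2\le B_t$, and*

$$\frac1N\sum_{t=0}^N\mathbb EB_t\lesssim\varepsilon^2,\qquad\frac1N\sum_{t=0}^N\mathbb E\|g_t-\nabla P(q_t)\|^2\lesssim m\varepsilon^2.\tag{11}$$

*Proof.* Almost surely, every $q_t$ lies in $\mathcal D$ and outside the null set of Assumption 5. Put $H_t=H(q_t,y_t)$. Since $\|q_t-q_{t-1}\|\le4D$, Lemma 1(b,d) and Young's inequality give

$$\begin{aligned}\mathbb EH_t&\le\Big(1-\frac1n\Big)\mathbb E\Big(\sqrt{H_{t-1}}+\frac{4\varepsilon}n\Big)^2+\frac V{n^2}\\&\le\Big(1-\frac1{2n}\Big)\mathbb EH_{t-1}+\frac{48\varepsilon^2}n+\frac V{n^2}.\end{aligned}$$

Also, $H_0\le4\kappa L\Delta+2\varepsilon^2/n^2$ and $N\ge n\kappa L\Delta/\varepsilon^2$. Summing over $t$,

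$$\frac1N\sum_{t=0}^N\mathbb EH_t\lesssim\varepsilon^2+V/n.\tag{12}$$

Now condition on $(q_t,y_t)$, and let $h_j=\mathbb EH(q_t,y^j)$ along the ladder. Lemma 1(d) gives $h_j\le h_{j-1}/4+V/n_j$. By induction,

$$n_jh_j\le Z_t\triangleq nH_t+2V.$$

The mean of (3) telescopes to $\mathbb E\nabla_xJ(q_t,y^\Lambda)$. By Lemma 1(a), its squared bias is at most $B_t=h_\Lambda\le Z_t/(n\max\{1,R\})$. Together with (9) and (12), this proves the first bound in (11).

Lemma 1(a) also gives $\mathbb E\|d_j\|^2\le2h_j+2h_{j-1}+2\sigma_x^2/n_j$. The correction in (3) therefore has second moment at most $\Lambda^2(6Z_t+2\sigma_x^2)$. By (12), the second average in (11) is at most a constant times

$$\varepsilon^2+V/n+\bar\Lambda^2\sigma_x^2+\Lambda^2(n\varepsilon^2+V).$$

If $R\le1$, then $\Lambda=0$ and $V/n\le\varepsilon^2$. If $R>1$, then $\Lambda^2\lesssim R$ and $\bar\Lambda^2V\le Rn\varepsilon^2$. In both cases (10) completes the proof. □

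**Theorem 1.** *Let Assumptions 1–5 hold and let $\delta\varepsilon\le\Delta$. The output of **MOL** satisfies*

$$\mathbb E\|\nabla P(\hat x)\|_\delta^2\lesssim\varepsilon^2,\qquad\mathbb E\,[P(\hat x)-J(\hat x,\hat y)]\lesssim\frac{\varepsilon^2}{\kappa L}.\tag{13}$$

*The expected number $T$ of iterations, and hence of gradients per agent, satisfies*

$$T\lesssim\frac{\Delta(\varepsilon^2+\omega^2+\bar\Lambda^2\sigma_x^2)}{\delta\varepsilon^3}+\frac{\bar\Lambda^2\kappa^3\Delta\sigma_y^2}{\bar\delta\varepsilon^3}+\frac{\kappa^2L\Delta}{\varepsilon^2}.\tag{14}$$

*Proof.* **Cost.** The final ladder is empty if $R\le1$, and costs at most $8Rn\lesssim N$ otherwise. So $T\lesssim N\le2nR\Delta/(\delta\varepsilon)$, and (9) gives (14).

**Regret.** Let $a_t=\|g_t-g_{t-1}\|$. A superscript $+$ marks the values of $v$ and $\Theta$ after step 5. For $\|u\|\le D$, the two projections give

$$2\eta_t\langle g_t,v^+-u\rangle\le\|v-u\|^2-\|v^+-u\|^2-\|v^+-v\|^2,$$

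$$2\eta_t\langle g_{t-1},u_t-v^+\rangle\le\|v^+-v\|^2-\|u_t-v^+\|^2 .$$

Add these, and use $\langle g_t-g_{t-1},u_t-v^+\rangle\le a_t\|u_t-v^+\|$, to get

$$\langle g_t,u_t-u\rangle\le\frac{\|v-u\|^2-\|v^+-u\|^2}{2\eta_t}+\min\Big\{\frac{\eta_ta_t^2}2,\,2Da_t\Big\}.$$

Treating $a_t^2\le\Theta$ and $a_t^2>\Theta$ separately shows that the minimum is at most $3Da_t^2/\sqrt{\Theta^+}\le6D(\sqrt{\Theta^+}-\sqrt\Theta)$. Within a block $I$, $\eta_t$ is nonincreasing, so the fractions sum to at most $2D^2/\min_{t\in I}\eta_t$. Let $\bar g_I$ be the block mean of $g_t$, and take $u$ of norm $D$ opposite to it. Then

$$mD\|\bar g_I\|\le8D\Big(\varepsilon^2+\sum_{t\in I}a_t^2\Big)^{1/2}-\sum_{t\in I}\langle g_t,u_t\rangle.\tag{15}$$

**Descent.** Let $\mathcal F_{t-1}$ be the history before step $t$, which determines $u_t$. Write

$$g_t=\gamma_t+\beta_t+e_t,\qquad\gamma_t=\mathbb E[\nabla P(q_t)\mid\mathcal F_{t-1}],\qquad e_t=g_t-\mathbb E[g_t\mid\mathcal F_{t-1}].$$

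By Lemma 1(c), both $\|\nabla P(q_t)-\gamma_t\|$ and $\|\nabla P(q_t)-\nabla P(q_{t-1})\|$ are at most $\omega+4\varepsilon$. Lemma 2 and (10) therefore give

$$\frac1N\sum_{t=1}^N\mathbb E\|\beta_t\|^2\lesssim\varepsilon^2,\qquad\frac1N\sum_{t=1}^N\mathbb E\big(\|e_t\|^2+a_t^2\big)\lesssim m\varepsilon^2.\tag{16}$$

Put $P_\rho(x)=\mathbb EP(x+\rho\zeta_0)$. Integrating over $s_t$ gives the identity

$$\langle\gamma_t,u_t\rangle=P_\rho(x_t)-P_\rho(x_{t-1}).$$

By Lemma 1(c), on the $\rho$-ball around $x_0$ the function $P$ is a linear function plus an $(\omega+2\varepsilon)$-Lipschitz one. Hence $P_\rho(x_0)\le P(x_0)+\Delta$, and $-\sum_t\langle\gamma_t,u_t\rangle\le2\Delta$.

Let $X$ be the average of $\|\bar g_I\|$ over the blocks. Summing (15) and using concavity of the square root,

$$X\le\frac8m\Big(\varepsilon^2+\frac mN\sum_ta_t^2\Big)^{1/2}+\frac{2\Delta}{ND}+\frac1N\sum_t\|\beta_t\|+\frac{|\sum_t\langle e_t,u_t\rangle|}{ND}.$$

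The last sum is a martingale. By (16), $m\le N$ and $ND\ge\Delta/\varepsilon$, each of the four terms has second moment $\mathcal O(\varepsilon^2)$. Thus $\mathbb EX^2\lesssim\varepsilon^2$.

**Selection.** Let $\hat I$ be the selected block. Given the run, Markov's inequality yields $\Pr(\|\bar g_{\hat I}\|>r)\le\min\{1,(X/r)^3\}$. Integrating against $2r\,dr$ gives $\mathbb E\|\bar g_{\hat I}\|^2\le3\mathbb EX^2$.

Let $\bar\gamma_I$ be the block mean of $\gamma_t$. For a uniformly random block, (16) and orthogonality of the $e_t$ give $\mathbb E\|\bar g_I-\bar\gamma_I\|^2\lesssim\varepsilon^2$. Selecting among three such blocks at most triples this bound. Hence $\mathbb E\|\bar\gamma_{\hat I}\|^2\lesssim\varepsilon^2$.

The vector $\bar\gamma_{\hat I}$ averages gradients of $P$ at points within $(m+2)D\le\delta$ of $\hat x$. It therefore belongs to the compact convex set in (2), which proves the first bound in (13). The second follows from $\mathbb EH(\hat x,\hat y)=\mathbb EB_{\hat t}\le\frac3N\sum_t\mathbb EB_t$. □

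**Corollary 1.** *Suppose in addition that $\nabla_xJ(\cdot,y)$ is $\alpha$-Hölder with constant $L_\alpha$ for every $y$, and that $\varepsilon^2\le\kappa L\Delta$. Take $\delta=\min\{(\varepsilon/L_\alpha)^{1/\alpha},\varepsilon/(\kappa L)\}$ and $\omega=\varepsilon$. Then*

$$\mathbb E\big[\|\nabla P(\hat x)\|^2+\|\nabla_xJ(\hat x,\hat y)\|^2+\kappa\|\nabla_yJ(\hat x,\hat y)\|^2\big]\lesssim\varepsilon^2$$

*after $\mathcal O(\varepsilon^{-3-1/\alpha})$ iterations. Under the smoothness assumption of [1],*

$$T\lesssim\frac{\kappa^2L\Delta}{\varepsilon^2}+\frac{\kappa L\Delta(\sigma_x^2+\kappa^3\sigma_y^2)}{\varepsilon^4}.$$

*Proof.* The proof of Lemma 1(c) shows that $\nabla P$ is continuous and that $\|\nabla P(x)\|\le\|\nabla P(x)\|_\delta+2\varepsilon$. Smoothness in $y$ gives $\kappa\|\nabla_yJ\|^2\le H$. Now apply Lemma 1(a) and Theorem 1, noting that $\Lambda=0$. □

This recovers the primal and dual guarantees of [1], without a heterogeneity bound or a second phase, and with one sample per variable in each update.

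For the lower bound we allow more than either **MOL** or DOL uses. In each iteration, every agent may draw two samples and observe the values and gradients of both losses at two points. The points are chosen before the samples are drawn. Randomization, computation and communication are unrestricted.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $\kappa\ge C$, $C\bar\delta\varepsilon\le\Delta$ and $\omega\ge\max\{C\varepsilon,\kappa L\delta\}$. Fix any network satisfying Assumption 4, and let $\sigma_{w,k}^2=\sigma_w^2/p_k$. Suppose an algorithm achieves $\mathbb E\|\nabla P(\hat x)\|_\delta^2\le\varepsilon^2$ within $T$ expected iterations on all problems, of all dimensions, that satisfy Assumptions 1–5. Then*

$$T\gtrsim\frac{\Delta(\omega^2+\sigma_x^2)}{\delta\varepsilon^3}+\frac{\kappa^3\Delta\sigma_y^2}{\bar\delta\varepsilon^3}+\frac{\kappa\Delta}{\bar\delta\varepsilon}.\tag{17}$$

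The proof is in Section 4. Under these hypotheses, the two theorems give two regimes. If $\delta\le\varepsilon/(\kappa L)$, the optimal complexity is

$$\Theta\Big(\frac{\Delta(\omega^2+\sigma_x^2)}{\delta\varepsilon^3}+\frac{\kappa^4L\Delta\sigma_y^2}{\varepsilon^4}+\frac{\kappa^2L\Delta}{\varepsilon^2}\Big).$$

If $\delta>\varepsilon/(\kappa L)$ and $\kappa\varepsilon\le\omega$, the last term of (14) is absorbed by the first. The optimal complexity is then

$$\frac{\Delta(\omega^2+\sigma_x^2+\kappa^3\sigma_y^2)}{\delta\varepsilon^3}$$

up to a factor $\mathcal O(\bar\Lambda^2)$. In both regimes, adding agents reduces the noise terms but cannot reduce the $\omega^2$ term.

## 4. WORST-CASE EXAMPLES

We build three instances, all initialized at the origin and with $J_k=J$. The first two are minimization problems. The first is essentially the argument of [4, 13]. We prove the second because we know of no reference covering our model. The third accounts for the min-max structure. Auxiliary letters such as $n,m,N,B,q$ have new meanings in this section.

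### 4.1. A Weighted Chain

Fix two smooth nondecreasing functions $\psi$ and $S$. The function $\psi$ is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. The function $S$ takes values in $[0,4]$, equals $2+t$ on $[-1,1]$, is concave on $[-1,\infty)$, and has compactly supported derivative.

Take weights $0<r_1\le\dots\le r_n=1$ with $r_{i+1}\le2r_i$, and orthonormal vectors $v_1,\dots,v_n\in\mathbb R^d$. Put $t_0=1$ and $t_i=\langle v_i,u\rangle/r_i$. Let $\varrho=C_0\|r\|$ and $\chi(u)=1-\psi(\|u\|/(4\varrho))$. Thus $\chi=1$ for $\|u\|\le\varrho$ and $\chi=0$ for $\|u\|\ge2\varrho$. For $s\in[0,4]$, define

$$B(u,s)=\chi(u)^2\Big[\sum_{i=1}^nr_i^2\psi(t_{i-1})^2S(t_i)+s\,\psi(t_n)^2\Big],\qquad F(u,s)=\tfrac12\|u\|^2-B(u,s).$$

Let $\mathcal U=\{u:\|u\|<\varrho,\ t_i\ge\frac12\text{ for all }i\}$.

**Lemma 3.** *For a large absolute constant $C_0$:*

*(a) $0\le B\lesssim\|r\|^2$, $\|\nabla B\|\lesssim\|r\|$ and $\|\nabla^2B\|\lesssim1$.*

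*(b) $\|\nabla_uF\|\ge r_1/2$ outside $\mathcal U$.*

*(c) $\min_uF=-\frac52\|r\|^2-s$, and $F-\min_uF\lesssim(\|r\|/r_1)^2\|\nabla_uF\|^2$.*

*Proof.* The bracket is $\mathcal O(\|r\|^2)$, its derivative along $v_i$ is $\mathcal O(r_i)$, and its Hessian is tridiagonal with bounded entries. The first two derivatives of $\chi$ are $\mathcal O(1/\varrho)$ and $\mathcal O(1/\varrho^2)$. This proves (a), uniformly in $C_0\ge1$.

For large $C_0$, (a) gives $\|\nabla_uF\|\ge1$ when $\|u\|\ge\varrho$. For any other $u\notin\mathcal U$, take the first $i$ with $t_i<\frac12$. Then $\langle v_i,\nabla_uF\rangle\le r_i(t_i-S'(t_i))\le-r_i/2$, which proves (b).

On the convex set $\mathcal U$, $F$ agrees to first order with $\frac12\|u\|^2-\sum_ir_i^2S(t_i)-s$. This function is $1$-strongly convex there and has the critical point $\sum_ir_iv_i$. By (b) and coercivity, that point minimizes $F$ globally, so (c) holds on $\mathcal U$. Elsewhere, (a) gives $F-\min_uF\lesssim\|\nabla_uF\|^2+\|r\|^2$, and (b) completes the proof. □

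To select the leading link of the chain, define

$$a_i(u)=\chi(u)\,\psi(t_{i-1})\Big[1-\psi\Big(\sum_{j\ge i}\psi(2t_j)^2\Big)\Big].$$

If $a_i\ne0$, then $i-1$ is the last index whose coordinate exceeds $\frac14$. So *at most one $a_i$ is nonzero at any point*. The inner sum matters only where it is at most $\frac12$. There its gradient is $\mathcal O(1/r_1)$, and its Hessian is diagonal and $\mathcal O(1/r_1^2)$. Hence $\|\nabla a_i\|\lesssim1/r_1$ and $\|\nabla^2a_i\|\lesssim1/r_1^2$.

Call $v_i$ *guarded* if $r_i=r_1$. For $\xi\sim\operatorname{Bernoulli}(q)$, put

$$B^\xi=B+(\xi/q-1)E,\qquad E(u)=\sum_{i:\,r_i=r_1}r_1^2a_i(u)^2S(t_i).$$

Then $\mathbb EB^\xi=B$, $|E|\lesssim r_1^2$ and $\|\nabla E\|\lesssim r_1$. The definitions give the following property.

**(L)** Suppose that $k<n$ and $t_j<\frac18$ for all $j>k$. Near $u$, all the $a_i$ involve only $v_1,\dots,v_k$, with $a_{k+1}=\chi\psi(t_k)$ and $a_i=0$ for $i>k+1$. The function $B^\xi$ involves only $v_1,\dots,v_{k+1}$, and not $s$. If $\xi=0$ and $v_{k+1}$ is guarded, the term containing $v_{k+1}$ cancels.

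The *outer chain* has $N$ unit weights, vectors $e_1,\dots,e_N$, and $s=0$. We mark its quantities by a superscript $\circ$, and set

$$\mathcal T=\{z:\|z\|\le2\varrho^\circ,\ \langle e_N,z\rangle\ge\tfrac14\}\supset\mathcal U^\circ.$$

### 4.2. The Cost of Finding Hidden Vectors

Each instance depends on a list of hidden vectors ending in $e_N$. The vectors in one copy of $\mathbb R^d$ form a uniformly random orthonormal family, and different copies are independent.

Call an instance *sequential* if the following holds for every $k$ and every query. The query and the first $k$ hidden vectors determine some *test vectors*, whose number and norms are bounded independently of $d$. Suppose all later hidden vectors have small inner products with the test vectors in their space, with a threshold independent of $d$. Then, near the query, the loss equals an expression in $\xi$ and the first $k+1$ hidden vectors. This expression involves only the first $k$ if $\xi=0$ and vector $k+1$ is guarded.

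Suppose the gradient noise has norm at most $\gamma|\xi/q-1|$. Give agent $k$ the parameter $q_k=(1+\sigma^2/(p_k\gamma^2))^{-1}$. Its variance is then at most $\sigma^2/p_k$.

**Lemma 4.** *Consider a sequential instance with $n_g$ guarded vectors, and let $d$ be large. A point computed from $T\le n_g(1+\sigma^2/\gamma^2)/16$ iterations lies in $\mathcal T$ with probability at most $\frac12$.*

*Proof.* Define an ideal run as follows. Each iteration reveals the next hidden vector, unless that vector is guarded and all samples of the iteration are zero. Queries are answered from the local expressions above, whether or not the inner products are small.

Condition on the algorithm's seed, the samples, and the vectors revealed so far. The current test vectors are then fixed. Each unrevealed vector is uniform on a sphere whose dimension tends to infinity with $d$. By Chebyshev's inequality and a finite union bound, all required inner products are small with probability at least $\frac34$. We include the output as a test vector if its norm is at most $2\varrho^\circ$. On this event the real and ideal runs coincide, and the output misses $\mathcal T$ unless $e_N$ has been revealed.

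An iteration contains a nonzero sample with probability at most $\min\{1,2\sum_kq_k\}\le4/(1+\sigma^2/\gamma^2)$. Revealing $e_N$ takes at least $n_g$ such iterations. By Markov's inequality, this has probability at most $\frac14$. □

### 4.3. Proof of Theorem 2

Throughout, $c>0$ is a sufficiently small absolute constant.

**Instance 1: primal noise.** Let $\widehat P=F^\circ$, with loss obtained by replacing $B^\circ$ by its noisy version. By (L), the instance is sequential. The test vector is the query $z$ if $\|z\|\le2\varrho^\circ$, and none is needed otherwise. Lemma 3 gives $\|\nabla\widehat P(z)\|_c\ge c$ outside $\mathcal T$. Set

$$J(x,y)=\frac{3\varepsilon\delta}{c^2}\,\widehat P\Big(\frac{cx}\delta\Big)-\frac L2y^2.\tag{18}$$

Then $\|\nabla P(x)\|_\delta\ge3\varepsilon$ unless $cx/\delta\in\mathcal T$. The variation in (6) is $\mathcal O(\varepsilon)$, the initial gap is $\mathcal O(N\varepsilon\delta)$, and $\gamma\asymp\varepsilon$. We may therefore take $n_g=N\asymp\Delta/(\varepsilon\delta)$. With $\sigma=\sigma_x$, the budget in Lemma 4 is $\gtrsim\Delta\sigma_x^2/(\delta\varepsilon^3)$.

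**Instance 2: nonsmoothness.** The primal variable is now $(z,z')\in\mathbb R^{2d}$. The second factor contains hidden vectors $v_{j,i}$, for $j\le N$ and $i\le m$. Put $b_{j,m+1}=\langle e_j,z\rangle$. For $i=m,\dots,1$, let $b_{j,i}$ be the projection of $\sqrt m\langle v_{j,i},z'\rangle$ onto $[b_{j,i+1}-\frac cm,\ b_{j,i+1}+\frac cm]$.

Then $|b_{j,1}-\langle e_j,z\rangle|\le c$. The function $b_{j,1}$ is piecewise affine. Each piece equals $\langle e_j,z\rangle$ or some $\sqrt m\langle v_{j,i},z'\rangle$, up to an additive constant of size at most $c$. Define

$$\widehat P=\tfrac12\|z\|^2+\tfrac\zeta2\|z'\|^2-\widetilde\chi(z')\Big[B^\circ(z)+\sum_ja_j^\circ(z)^2\big(b_{j,1}-\langle e_j,z\rangle\big)\Big],$$

where

$$\zeta=\frac{c^2}{2\varrho^\circ+2+\sqrt m},\qquad\widetilde\chi(z')=1-\psi\Big(\frac{\|z'\|}{4\widetilde\varrho}\Big),\qquad\widetilde\varrho=\frac{C(N+\sqrt m)}\zeta .$$

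We claim that $\|\nabla\widehat P(z,z')\|_c\ge c$ whenever $z\notin\mathcal T$.

If $\|z'\|\ge\widetilde\varrho-1$, the second component of every nearby gradient is $\zeta z'+\mathcal O(\sqrt m)$. The claim then follows from the choice of $\widetilde\varrho$.

Otherwise $\widetilde\chi=1$ within distance $2c$. Almost every gradient in that ball equals

$$(\nabla F^\circ(z),\ \zeta z')+\theta\,(e_j,\ -\sqrt m\,v_{j,i})+\mathcal O(c)$$

for some $j,i$ and some $\theta\in[0,1]$. If $\theta>0$, then $a_j^\circ\ne0$ and the piece of $v_{j,i}$ is active at that nearby point. This forces $\sqrt m|\langle v_{j,i},z'\rangle|\le2\varrho^\circ+2+\sqrt m$. Thus every element of the set in (2) has the form $(\nabla F^\circ(z)+f,\ \zeta z'-g)+\mathcal O(c)$, where

$$f=\sum_{j,i}\theta_{j,i}e_j,\qquad g=\sqrt m\sum_{j,i}\theta_{j,i}v_{j,i},\qquad|\langle g,\zeta z'\rangle|\le c^2.$$

Cauchy–Schwarz gives $\|f\|\le\|g\|$, and hence $\|\zeta z'-g\|\ge\|f\|-2c$. The norms of the two components therefore sum to at least $\|\nabla F^\circ(z)\|-\mathcal O(c)\ge\frac12-\mathcal O(c)$. This proves the claim.

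Order the hidden vectors as $v_{1,1},\dots,v_{1,m},e_1,v_{2,1},\dots,e_N$. If $\|z\|>2\varrho^\circ$ or $\|z'\|>2\widetilde\varrho$, none of them appears locally. Otherwise use $z$ and $z'$ as test vectors, and let $e_j$ be the first unrevealed outer vector. By (L), later groups contribute nothing, and the terms with index $j$ combine to $(a_j^\circ)^2(2+b_{j,1})$. If $v_{j,i}$ is the next hidden vector, then locally $b_{j,i}=\sqrt m\langle v_{j,i},z'\rangle$, so $b_{j,1}$ involves no later vector. The instance is thus sequential. It has no noise, so we take $\sigma=0$, which makes $\xi=1$, and count all vectors as guarded.

The function $\widehat P$ is the sum of an $\mathcal O(1)$-smooth function and an $\mathcal O(\sqrt m)$-Lipschitz one. After the scaling (18), the variation in (6) is $\mathcal O(\varepsilon\sqrt m)$ and the initial gap is $\mathcal O(N\varepsilon\delta)$. Take $m\asymp\omega^2/\varepsilon^2$ and $N\asymp\Delta/(\varepsilon\delta)$. The budget in Lemma 4 is $\gtrsim\Delta\omega^2/(\delta\varepsilon^3)$.

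**Instance 3: dual noise.** Let $W$ be a power of two. Take $N$ independent chains $B_1,\dots,B_N$. Each has $W^2$ weights equal to $1/W$, followed by $2/W,4/W,\dots,1$, so that $\|r\|^2\le3$. For a parameter $\tau\ge1$, put $\alpha_j=a_j^\circ(z/\tau)$ and $s_j=4-S(\langle e_j,z\rangle)$. Define

$$h(z,u)=\sum_{j=1}^N\Big[\tfrac12\|u_j\|^2+\alpha_j^2\Big(\tfrac52\|r\|^2+s_j-B_j(u_j/\alpha_j,s_j)\Big)\Big],$$

where the term multiplied by $\alpha_j^2$ is zero when $\alpha_j=0$. For $\alpha_j>0$, the $j$th summand is $\alpha_j^2$ times the optimality gap of chain $j$ at $u_j/\alpha_j$. Lemma 3(c) gives

$$\min_uh=0,\qquad h\lesssim W^2\|\nabla_uh\|^2.\tag{19}$$

Each $B_j$ has bounded derivatives and is supported in a ball of radius $\mathcal O(1)$. So, for $0<\alpha\le1$, the map $(\alpha,u_j,s)\mapsto\alpha^2B_j(u_j/\alpha,s)$ has bounded Hessian, value $\mathcal O(\alpha^2)$ and gradient $\mathcal O(\alpha)$. It therefore extends to $\alpha=0$ with Lipschitz gradient. The maps $\alpha_j$ and $s_j$ have bounded first and second derivatives, and at most one $\alpha_j$ is nonzero at any point. Hence $h$ is $\mathcal O(1)$-smooth. Since $h\ge0$, it follows that $\|\nabla h\|^2\lesssim h$.

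We now make $z$ a weakly curved *dual* variable that follows $x$. With $y=(w,u)$ and $z=w/W$, let

$$\widehat J(x,y)=\Gamma_x(z)-h(z,u),\qquad\Gamma_x(z)=\tau F^\circ(z/\tau)-\tfrac\lambda2\|z-Wx\|^2,$$

where $\lambda=2+2\sup\|\nabla^2F^\circ\|\lesssim1$. Then $\nabla_y\widehat J$ is $\mathcal O(1)$-Lipschitz in $(x,y)$, and $\nabla_x\widehat J=\lambda(w-W^2x)$.

The function $\Gamma_x$ is $1$-strongly concave, the value function is $\widehat P(x)=\max\Gamma_x$, and $\nabla\Gamma_x=W\nabla_w\widehat J+\nabla_zh$. By (19),

$$\widehat P-\widehat J\le\tfrac12\|\nabla\Gamma_x\|^2+h\lesssim W^2\|\nabla_y\widehat J\|^2.\tag{20}$$

Also $\widehat P(0)\le0$, $\inf\widehat P\ge-C\tau N$ and $\widehat J(0,0)\ge-C\tau$. So the initial gap is $\mathcal O(\tau N)$.

The maximizer of $\Gamma_x$ satisfies $z^\star=Wx+\nabla F^\circ(z^\star/\tau)/\lambda$ and is $2W$-Lipschitz in $x$. Therefore $\nabla\widehat P(x)=W\nabla F^\circ(z^\star/\tau)$ is $\mathcal O(W^2/\tau)$-Lipschitz. If its norm is below $W/2$, then $z^\star/\tau\in\mathcal U^\circ$ and $\|Wx-z^\star\|\le\frac14$, so $Wx/\tau\in\mathcal T$. Consequently,

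$$Wx/\tau\notin\mathcal T\quad\Longrightarrow\quad\|\nabla\widehat P(x)\|_{c\tau/W}\ge cW.\tag{21}$$

The loss replaces every $B_j$ by $B_j^\xi$. The noise is $(\xi/q-1)\sum_j\alpha_j^2E_j(u_j/\alpha_j)$. It does not involve $x$, and its gradient is $\mathcal O(|\xi/q-1|/W)$.

List the vectors of chain $1$, then $e_1$, then those of chain $2$, and so on. If $\|z/\tau\|>2\varrho^\circ$, none of them appears locally. Otherwise let $e_j$ be the first unrevealed outer vector, and use $z$ as a test vector. By (L), all the $\alpha_i$ are determined by revealed vectors, and they vanish for $i>j$. The explicit dependence on $e_j$ cancels:

$$-\tau\alpha_j^2\big(2+\langle e_j,z\rangle/\tau\big)-\alpha_j^2\big(2-\langle e_j,z\rangle\big)=-(2\tau+2)\alpha_j^2 .$$

Only $\alpha_j^2B_j^\xi(u_j/\alpha_j,s_j)$ can still involve unrevealed vectors. If $\alpha_j>0$ and $\|u_j/\alpha_j\|\le2\varrho$, use $u_j/\alpha_j$ as a second test vector. Property (L) shows that the instance is sequential, with $n_g=NW^2$ guarded vectors from the inner chains.

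Finally, set $J(x,y)=L'\ell^2\widehat J(x/\ell,y/\ell)$. Choose $L'\asymp L$ and $W^2\asymp\kappa$ with small enough constants. Then (5) holds, and (20) gives Assumption 1. Moreover $\nabla_xJ$ is $\kappa L$-Lipschitz in $x$, so (6) holds because $\omega\ge\kappa L\delta$. Take

$$\ell=\frac{3\varepsilon}{cL'W},\qquad\tau=\max\Big\{1,\frac{\delta W}{c\ell}\Big\}\asymp\frac{\kappa L\bar\delta}{\varepsilon}.$$

By (21), $\|\nabla P(x)\|_\delta\ge3\varepsilon$ unless $Wx/(\ell\tau)\in\mathcal T$. The initial gap is $\mathcal O(L'\ell^2\tau N)=\mathcal O(\varepsilon\bar\delta N)$, so we may take $N\asymp\Delta/(\varepsilon\bar\delta)$. The noise amplitude is $\gamma\asymp L'\ell/W\asymp\varepsilon/\kappa$. With $\sigma=\sigma_y$, the budget in Lemma 4 is

$$\gtrsim\frac{\kappa\Delta}{\bar\delta\varepsilon}\Big(1+\frac{\kappa^2\sigma_y^2}{\varepsilon^2}\Big).$$

**Combining the instances.** Take the instance with the largest budget, and stop the algorithm at that budget. By Lemma 4, for some fixed choice of hidden vectors the stopped algorithm has $\|\nabla P(\hat x)\|_\delta\ge3\varepsilon$ with probability at least $\frac12$. If $T$ were below a quarter of the budget, stopping would alter the run with probability at most $\frac14$. The original output would then satisfy $\mathbb E\|\nabla P(\hat x)\|_\delta^2\ge\frac94\varepsilon^2$, a contradiction. This proves (17). □

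## 5. CONCLUSION

Distributed stochastic nonconvex-PL problems remain tractable without primal smoothness or weak convexity. They admit the $\delta^{-1}\varepsilon^{-3}$ rate of nonsmooth minimization up to logarithms, with the dual variance amplified by $\kappa^3$, and no algorithm avoids this amplification. Whether the factor $\bar\Lambda^2$ is needed at large radii remains open, as does the optimal number of neighbor exchanges.
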